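# A Smoothed Analysis of Quantifier Elimination for Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliminating quantifiers in linear real arithmetic may produce doubly exponentially many inequalities, but the classical examples rely on exact equalities. We show that the blowup can survive a perturbation of all coefficients. We construct prenex formulas over $[-1,1]$, whose size and number of free variables are polynomial in $q$, such that after any change of the coefficients by a small inverse polynomial amount, every quantifier-free equivalent has at least $2^{2^q}$ atoms. For a related family with nested quantifiers, the same bound holds with high probability when the coefficients are independent Gaussians. In contrast, if the quantifier-free part is a conjunction and all variables range over $[-1,1]$, then random noise of inverse polynomial magnitude reduces the output from doubly to singly exponential size with high probability, for any number of alternations.

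## 1 Introduction

Take a formula built from linear inequalities over the reals with Boolean connectives and quantifiers. Some formula without quantifiers has the same models; thus $\exists v\,(x\le v\wedge v\le y)$ may be replaced by $x\le y$. Removing one variable may square the number of inequalities, so $n$ inequalities and $N$ quantifiers give a bound of $n^{2^N}$. Monniaux [14] derived this bound for his algorithm, found the algorithm efficient on problems from program analysis and on random problems, and suggested that the bound might be too pessimistic.

Doubly exponential growth does occur in the worst case [20, 4]. The standard construction iterates exact equalities to place doubly exponentially many points on a line, and a little noise destroys it (§4.3). One may therefore hope that the blowup is confined to finely tuned inputs, as is the exponential behavior of the shadow-vertex simplex method [18]. We show that it is not.

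**Theorem 1.** *There is a constant $c$ such that, for every large enough $q$, some prenex formula with $O(q^2)$ quantifiers, at most $q^c$ atoms and free variables, and rational coefficients in $[-\frac12,\frac12]$ has the following property. Let all variables range over $[-1,1]$. Change every coefficient of every atom, including zero coefficients and constant terms, in an arbitrary way by at most $q^{-c}$. Then every quantifier-free formula equivalent to the result has at least $2^{2^q}$ distinct atoms.*

This rules out a smoothed bound $2^{\mathrm{poly}(\text{size},\,1/\text{noise})}$ for every elimination algorithm. The coefficients need not even be close to chosen values. Call *shape* a formula whose coefficients are left blank.

**Theorem 2.** *For every large enough $q$ there is a shape of size $q^{O(1)}$, with nested quantifiers over $\mathbb R$, such that the following holds. Give each atom independent standard Gaussian values for its constant term and for the coefficients of all variables in scope. With probability at least $1-2^{-q}$, every quantifier-free equivalent has at least $2^{2^q}$ distinct atoms.*

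These formulas contain disjunctions. Without them, noise does remove one exponential.

**Theorem 3.** *Consider $Q_1v_1\cdots Q_Nv_N\,C$, where $C$ is a conjunction of $n$ non-strict inequalities with coefficients in $[-1,1]$. Suppose there are $d$ free variables and all variables range over $[-1,1]$. Let the coefficients of the bound variables be independent, with densities at most $1/\sigma$, where $\sigma\le1$. For $0<\gamma<1$, with probability at least $1-\gamma$, each formula $Q_jv_j\cdots Q_Nv_N\,C$ is equivalent to a conjunction of at most*

$$\left(\frac{n+N+d}{\sigma\gamma}\right)^{O(n^2N)}$$

*inequalities. Without noise, $2^{2^{\Omega(N)}}$ atoms may be needed, even for $d=2$ and $n=O(N)$.*

In the proof of Theorem 1, the formula corrects its own coefficients. A short formula can define a polygon extremely close to a parabola, provided its coefficients are accurate. Conversely, a polygon within $\epsilon$ of a parabola has edges of nearly every slope in an interval. By zooming in on suitable edges we obtain linear inequalities with adjustable coefficients. From these we build, at a smaller scale, a parabola with error about $\epsilon^2$, and we repeat. The free variables serve to select the edges.

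## 2 The Setting

We fix notation first, then introduce the class of formulas used in the construction.

### 2.1 Generalities

An atom is an inequality $f\ge0$ or $f>0$, with $f$ affine. Each occurrence of an atom has its own coefficients. Our lower bounds allow arbitrary real coefficients in the output. For a linear form, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms of its coefficient vector. The *cube* is $[-1,1]^m$, in whichever dimension applies.

Distinguish two coordinates $y,z$ of a point $x$. A convex polytope $K$ in the cube is *$\epsilon$-parabolic* if, for all $x$ in the cube,

$$\bigl(|y|\le\tfrac12\ \wedge\ z\ge y^2\bigr)\ \Longrightarrow\ x\in K\ \Longrightarrow\ z\ge y^2-\epsilon .$$

**Lemma 4.** *Let $0<\epsilon<1$. A quantifier-free formula that defines an $\epsilon$-parabolic polygon in $[-1,1]^2$ has at least $1/(2\sqrt\epsilon)$ distinct atoms.*

*Proof.* Over $|y|\le\frac12$, the lower boundary is the graph of a function $\phi$ with $0\le y^2-\phi(y)\le\epsilon$. Suppose $\phi$ is affine on an interval of length $\ell$. The mean of $y^2-\phi$ at the two ends exceeds its value at the midpoint by $\ell^2/4$, so $\ell\le2\sqrt\epsilon$. Hence there are at least $1/(2\sqrt\epsilon)$ edges, on distinct lines. Each of these lines is the zero set of an atom, since otherwise the formula would be constant near some point of the edge. ∎

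### 2.2 Building blocks

Fix a large integer $q$. Let $M=2^D$ be the least power of two with $M\ge100q^2$. Until the end of §4.1, $\sigma=M^{-26}$.

A *scheme* is built from non-strict atoms using conjunction and the bounded quantifiers

$$\exists v\,(f\ge0\wedge f'\ge0\wedge\Psi),\qquad \forall v\,(f\ge0\wedge f'\ge0\Rightarrow\Psi),$$

where the linear parts of the *range atoms* $f,f'$ are $v,-v$. We abbreviate these as $\exists v\,\Psi$ and $\forall v\,\Psi$. A scheme specifies the linear part of each atom but not its constant term. Its free variables are called *outer variables*.

A *perturbation* adds to each atom, range atoms included, a linear form with $\|\cdot\|_1\le\sigma$ in the variables in scope. A *tuning* is a choice of all the constant terms. A scheme with two distinguished outer variables is *$\epsilon$-accurate* if every perturbation has a tuning that defines, within the cube, an $\epsilon$-parabolic polytope.

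Multiplying a tuning by $\rho>0$ scales the defined set by $\rho$. One can also translate the set by changing the tuning.

After perturbation, the range of $v$ is an interval $[\alpha,\beta]$. Here $\alpha,\beta$ are affine in the earlier variables, with linear parts satisfying $\|\cdot\|_1\le2\sigma$. The range is *standard* if their constants are tuned to $-\frac34$ and $\frac34$. When the earlier variables lie in the cube, a standard range contains $[-0.7,0.7]$ and is contained in $[-0.8,0.8]$.

We shall use the following observation repeatedly. Suppose $\Psi$ defines a convex polytope within a centered cube of radius between $0.8$ and $1$, and $v$ has a standard range. Then $\exists v\,\Psi$ and $\forall v\,\Psi$ define convex polytopes within the cube of that radius, and $\forall v\,\Psi$ is equivalent there to $\Psi(\alpha)\wedge\Psi(\beta)$. So it suffices to test universal variables at their endpoints.

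## 3 A Stable Blowup

We describe three components and then assemble them. The first turns a parabola into adjustable inequalities, the second reduces their error, and the third builds a new parabola.

### 3.1 Adjustable inequalities

Let $p$ be a list of at most $M$ outer variables. Name them $p_\lambda$ for distinct $\lambda\in\{\pm1\}^D$, and put $p_\lambda=0$ for unused $\lambda$. With fresh bound variables, define

$$L=\forall s_1\cdots\forall s_D\ \exists t_1\forall s_{D+1}\cdots\exists t_D\forall s_{2D}\ \exists y\,\exists z\ \Bigl(H\wedge\bigwedge_\kappa(A_\kappa\ge0\wedge B_\kappa\ge0)\Bigr).$$

Here $H$ is a scheme with outer variables $(p,s,t,y,z)$, of which $y,z$ are distinguished. The index $\kappa=(i,\lambda)$ ranges over $\{\pm1\}^D\times\{\pm1\}^D$. The linear parts of $A_\kappa$ and $B_\kappa$ are, respectively,

$$p_\lambda-y-\sum_{j=1}^{2D}\kappa_js_j\qquad\text{and}\qquad \sum_{j=1}^D\lambda_jt_j-\frac{p_\lambda}2-z-\sum_{j=1}^{2D}\kappa_js_j .$$

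The first $D$ universal variables select an inequality $i$. The remaining quantifiers add up $M$ terms, one for each coefficient of that inequality. There is only one copy of $H$, and there are only $3D+2$ new variables.

**Lemma 5.** *Let $H$ be $\epsilon$-accurate with $0<\epsilon\le M^{-25}$, and put $\eta=M^6\sqrt\epsilon$. Fix a perturbation of $L$. To each $i\in\{\pm1\}^D$ and each linear form $g(p)$ with $\|g\|_\infty\le5$ one can associate a linear form $g^{[i]}(p)$, with $\|g^{[i]}-g\|_1\le\eta$, so that the following holds. For all such forms $g_i$ and all reals $c_i$, some tuning makes $L$ equivalent, within the cube, to*

$$\bigwedge_i\ g_i^{[i]}(p)+c_i\ge0 .$$

The form $g^{[i]}$ depends only on $i$ and $g$. We may therefore choose the requests $g_i$ one at a time, knowing the errors made on the earlier ones.

*Proof.* Give $s,t,y,z$ standard ranges. *Branch* $\kappa$ is obtained by setting each $s_j$ to its upper endpoint if $\kappa_j=1$ and to its lower endpoint otherwise. On a branch, each $s_j$ is an affine function of $(p,t)$ whose linear part has $\|\cdot\|_1\le2\sigma$. Let $\Pi_\kappa$ be the $(y,z)$-plane given by branch $\kappa$ and $p=t=0$.

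*Choosing facets.* Tune $H$ to be $\epsilon$-parabolic, then translate it by a generic vector of sup norm at most $\epsilon/10$. Within the cube of radius $0.9$, it now defines a convex polytope $K$ with

$$\bigl(|y|\le0.45\ \wedge\ z\ge y^2+\epsilon\bigr)\ \Longrightarrow\ x\in K\ \Longrightarrow\ z\ge y^2-2\epsilon .$$

By genericity, each $\Pi_\kappa$ meets the faces of $K$ of codimension at least two in finitely many points. So, for every $\theta\in[\frac14,\frac34]$, we can choose a point $x^\kappa\in\Pi_\kappa$ on the lower boundary of $K$, in the relative interior of a facet, whose coordinates $(y^\kappa,z^\kappa)$ satisfy $|2y^\kappa+\theta|\le\sqrt\epsilon$.

Let $\nu\cdot(x-x^\kappa)\ge0$ be the inequality of this facet. Take any vector $e$ with $e_z=0$ and $\|e\|_\infty\le\sqrt\epsilon$. The point $x^\kappa+e$, raised by $2y^\kappa e_y+4\epsilon$ in the $z$ direction, belongs to $K$. Therefore

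$$\nu\cdot e+2y^\kappa\nu_ze_y\ge-4\epsilon\nu_z .$$

This forces $\nu_z>0$. Normalize $\nu_z=1$. Maximizing over $e$ shows that $\nu$ is within $4\sqrt\epsilon$ of the form $z-2y^\kappa y$, and hence

$$\|\nu-(z+\theta y)\|_1\le5\sqrt\epsilon. \tag{1}$$

*One branch.* Tune $A_\kappa$ and $B_\kappa$ to vanish at $x^\kappa$. On branch $\kappa$, these two atoms confine $(y,z)$ to a wedge. Its sides have directions close to $(-1,0)$ and $(0,-1)$. Its apex is $(y^\kappa+Y_\kappa,\ z^\kappa+Z_\kappa)$, where $Y_\kappa,Z_\kappa$ are linear forms in $(p,t)$ that depend only on the perturbation. They are within $O(D\sigma)$, in $\|\cdot\|_\infty$, of

$$p_\lambda\qquad\text{and}\qquad\sum_j\lambda_jt_j-p_\lambda/2 .$$

Let $F_\kappa(p,t)$ be the value of $\nu\cdot(x-x^\kappa)$ at the apex. This is a linear form, and (1) gives

$$\|F_\kappa-(Z_\kappa+\theta Y_\kappa)\|_\infty\le10\sqrt\epsilon. \tag{2}$$

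By (1), $\nu$ decreases along both sides of the wedge. Since the facet inequality holds on all of $K$, the subformula of $L$ starting at $\exists y$ implies $F_\kappa\ge0$ on branch $\kappa$.

The converse holds for small $(p,t)$, with the apex as witness. Indeed, $K$ coincides near $x^\kappa$ with the half-space of its facet. Moreover, the atoms of any other branch $\kappa'$ are strictly satisfied at $x^\kappa$. They vanish at $x^{\kappa'}$, and at least one $s_j$ has changed endpoint, so their value at $x^\kappa$ is at least $\frac32-8D\sigma-1-2\sigma>0$.

Retuning so as to raise the apex by a small real $c$ replaces $F_\kappa$ by $F_\kappa+c$ in both implications.

*Combining branches.* Suppose $F^\pm=\pm a^\pm t+G^\pm$, where $a^\pm>0$ and $t$ does not occur in $G^\pm$. Then $\exists t\,(F^+\ge0\wedge F^-\ge0)$ is equivalent to

$$\tfrac12\,(G^+/a^++G^-/a^-)\ge0,$$

with witness $t=-G^+/a^+$. On pairs of linear forms with $\|F^\pm\|_\infty\le2$ and $a^\pm\ge\frac12$, this operation is $10$-Lipschitz for $\|\cdot\|_\infty$.

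Fix $i$, and use this operation to eliminate $t_D,\dots,t_1$ along the binary tree of the $\lambda$. This maps a family of $M$ forms to a single form in $p$. Call this map $T$. The ideal family

$$\sum_j\lambda_jt_j+(\theta_\lambda-\tfrac12)p_\lambda,\qquad \theta_\lambda\in[\tfrac14,\tfrac34],$$

is mapped to $\frac1M\sum_\lambda(\theta_\lambda-\frac12)p_\lambda$. By induction on the tree, $T$ is $10^D$-Lipschitz on the families within $10^{-D}/2$ of this ideal one.

Let $G(\theta)$ be the coefficient vector of $M\cdot T\bigl((Z_\kappa+\theta_\lambda Y_\kappa)_\lambda\bigr)$, where $\theta_\lambda=\frac12$ for unused $\lambda$. The map $G$ is continuous, and

$$\|G(\theta)-(\theta-\tfrac12)\|_\infty=O(M10^DD\sigma)\le\tfrac18 .$$

Thus $\theta\mapsto\theta-G(\theta)+g/40$ maps the box with sides $[\frac14,\frac34]$ into itself. Brouwer's theorem gives $\theta$ with $G(\theta)=g/40$. Choose the facets for these values $\theta_\lambda$, and set $g^{[i]}=40M\cdot T\bigl((F_\kappa)_\lambda\bigr)$. By (2),

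$$\|g^{[i]}-g\|_1\le M\cdot40M\cdot10^D\cdot10\sqrt\epsilon\le\eta .$$

*Constants and scale.* Constants added to the $F_\kappa$ enter the result with positive weights. So, for small $\rho>0$, raising one apex for each $i$ by $O(\rho)$ produces the inequalities $g_i^{[i]}(p)+\rho c_i\ge0$. If $\|p\|_\infty\le\rho$, all the witnesses for $t$ are $O(\rho)$. For small enough $\rho$, both implications above therefore apply, and $L$ is equivalent to the conjunction of these inequalities on $\|p\|_\infty\le\rho$. Finally, multiply the whole tuning, including that of $H$, by $1/\rho$. ∎

### 3.2 Reducing the error

The error $\eta$ is larger than $\epsilon$. However, the inequalities of Lemma 5 are exactly linear, so their errors can themselves be requested and subtracted.

Let $4k\le M$. Split the outer variables of $L$ as $p=(p',w)$, where $w$ consists of $3k$ variables $w_{r,j}$ with $1\le r\le k$ and $1\le j\le3$.

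**Lemma 6.** *Under the hypotheses of Lemma 5, put $\delta=128\eta^4$ and fix a perturbation of $\exists w\,L$. Let $f_1,\dots,f_k$ be affine forms in $p'$ whose linear parts have $\|\cdot\|_\infty\le4$. Some tuning defines, within the cube, a convex polytope $K'$ such that*

$$\bigwedge_rf_r\ge0\ \Longrightarrow\ p'\in K'\ \Longrightarrow\ \bigwedge_rf_r\ge-\delta .$$

*Proof.* Give $w$ standard ranges, and put $\tau=4\eta$ and $f_{r,0}=f_r$.

For $j=1,2,3$ in turn, use a new index of Lemma 5 to request $f_{r,j-1}-\tau w_{r,j}$, with its exact constant term. We receive this form plus a linear error $e_{r,j}(p)$, with $\|e_{r,j}\|_1\le\eta$. Define $f_{r,j}=w_{r,j}-e_{r,j}/\tau$. The inequality received is then exactly

$$f_{r,j-1}-\tau f_{r,j}\ge0 .$$

With a fourth index, request $f_{r,3}$ and give it the constant $\eta$. We receive $f_{r,3}+e_{r,4}+\eta\ge0$. Unused indices get the request $0$ and the constant $1$.

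On the cube, these inequalities imply $f_r\ge\tau^3f_{r,3}\ge-2\eta\tau^3=-\delta$.

Conversely, suppose all $f_r(p')\ge0$. The map $w\mapsto(e_{r,j}(p',w)/\tau)_{r,\,j\le3}$ is a contraction of the cube into the cube of radius $\frac14$. At its fixed point, $f_{r,j}=0$ for $j=1,2,3$, so all the inequalities hold. Convexity follows from §2.2. ∎

### 3.3 A parabola

For points $\mathbf l=(y,z)$ and $\mathbf r=(y',z')$, let $R(\mathbf l,\mathbf r)$ be the conjunction

$$y'+\tfrac12\ge2y,\qquad y'+\tfrac12\ge-2y,\qquad 4z\ge z'+y'+\tfrac14 .$$

We iterate this relation $2^q+1$ times. Take outer variables that include $y,z$, and the prefix

$$\mathcal Q=\exists\mathbf l_0\,\exists\mathbf r_0\ \ \exists\mathbf m_1\forall u_1\exists\mathbf l_1\exists\mathbf r_1\ \cdots\ \exists\mathbf m_q\forall u_q\exists\mathbf l_q\exists\mathbf r_q ,$$

where bold letters are pairs of variables. Fix a perturbation of the range atoms, make all ranges standard, and let $[\alpha_j,\beta_j]$ be the range of $u_j$.

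The *target system* consists of $R((y,z),\mathbf l_0)$, of $R(\mathbf l_q,\mathbf r_q)$, and, for $1\le j\le q$, of

$$\|(\mathbf l_j,\mathbf r_j)-(\mathbf l_{j-1},\mathbf m_j)\|_\infty\le u_j-\alpha_j,\qquad \|(\mathbf l_j,\mathbf r_j)-(\mathbf m_j,\mathbf r_{j-1})\|_\infty\le\beta_j-u_j .$$

We write it as $k=16q+6$ inequalities $f_r\ge0$. They use the perturbed forms $\alpha_j,\beta_j$, as Lemma 6 permits.

**Lemma 7.** *Let $0\le\delta\le1$. Suppose $\Psi$ defines, within the cube, a convex polytope that contains the solutions of the target system and satisfies $f_r\ge-\delta$ for all $r$. Then $\mathcal Q\,\Psi$ defines a $(4^{-2^q}+4q\delta)$-parabolic polytope.*

*Proof.* By §2.2 the set is a convex polytope, and we need only test the endpoints of the $u_j$.

Suppose $|y|\le\frac12$ and $z\ge y^2$. Put $y_0=2|y|-\frac12$ and $y_{h+1}=2|y_h|-\frac12$. Each point of the sequence $(y,z),(y_0,y_0^2),(y_1,y_1^2),\dots$ is related to the next by $R$. Let $\mathbf l_0$ and $\mathbf r_0$ be the points of indices $0$ and $2^q$. At round $j$, let $\mathbf m_j$ be the point whose index is midway between those of $\mathbf l_{j-1}$ and $\mathbf r_{j-1}$. Keep the first half if $u_j=\alpha_j$ and the second half if $u_j=\beta_j$. The constraint for the other half holds because coordinates differ by at most $1\le\beta_j-\alpha_j$. So the target system is satisfied.

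Conversely, suppose $\mathcal Q\,\Psi$ holds. The function $\Delta(y,z)=y^2-z$ is $3$-Lipschitz for the sup norm on the square, and at most $2$ there. If the inequalities of $R(\mathbf l,\mathbf r)$ are violated by at most $\delta$, then

$$4y^2\le(y'+\tfrac12)^2+4\delta,\qquad\text{hence}\qquad 4\Delta(\mathbf l)\le\Delta(\mathbf r)+5\delta .$$

Fix a winning strategy for the existential variables, and list the $2^q$ choices of endpoints in lexicographic order. The point $\mathbf r_q$ of one play and the point $\mathbf l_q$ of the next are both within $q\delta$ of a common $\mathbf m_j$. The first $\mathbf l_q$ is within $q\delta$ of $\mathbf l_0$. We thus have $2^q+1$ consecutive steps of the form $4\Delta\le\Delta_{\text{next}}+(6q+5)\delta$. They give

$$\Delta(y,z)\le2\cdot4^{-2^q-1}+(6q+5)\delta/3\le4^{-2^q}+4q\delta. \qquad∎$$

Take the zero perturbation and let $\Psi$ be the target system itself. After rescaling variables and atoms, Lemmas 4 and 7 give the last assertion of Theorem 3.

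### 3.4 Main construction

The scheme $H_0$ is the conjunction of the atoms with linear part $z-2ay$, where $a$ ranges over the multiples of $M^{-13}$ in $[-1,1]$. For $0\le j<q$, let

$$H_{j+1}=\mathcal Q\ \exists w\ L,$$

where $L$ contains $H_j$. The outermost scheme $H_q$ has only the outer variables $y,z$. The outer variables of each inner scheme are all those in scope.

Each level introduces $(7q+4)+3(16q+6)+(3D+2)$ variables. The total is at most $100q^2\le M$, as §3.1 requires. The number of atoms is polynomial in $q$.

**Proposition 8.** *For $0\le j\le q$, the scheme $H_j$ is $\epsilon_j$-accurate, where $\epsilon_j=2^{-2^j}/(2M^{25})$.*

*Proof.* For $H_0$, take the constants $a^2+\sigma$. The error is at most $M^{-26}+2\sigma\le\epsilon_0$.

Given a perturbation of $H_{j+1}$, make the ranges in $\mathcal Q$ standard and apply Lemma 6 to the resulting target system. By Lemma 7, the error is at most

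$$4^{-2^q}+512\,q\,M^{24}\epsilon_j^2\ \le\ 4^{-2^q}+M^{25}\epsilon_j^2\ =\ 4^{-2^q}+\epsilon_{j+1}/2\ \le\ \epsilon_{j+1}.$$

The last inequality holds because $j+1\le q$ and $4M^{25}\le2^{2^q}$. ∎

By Lemma 4, every perturbation of $H_q$ has a tuning that requires at least $2^{2^{q-1}}$ atoms. It remains to make the tuning part of the input and to move the quantifiers to the front.

*Proof of Theorem 1.* Give each atom of $H_q$ its own free variable $b_r$ as constant term. Writing out the ranges and pushing negations into the atoms, we obtain

$$Q_1v_1\bigl(C_1\circ_1Q_2v_2(C_2\circ_2\cdots Q_Nv_N\,C_N)\bigr).$$

Each $C_j$ is a positive Boolean combination of atoms, and each $\circ_j$ is $\wedge$ or $\vee$. From now on all variables range over $[-1,1]$.

For $j<N$, introduce a variable $c_j$, quantified just after $v_j$. It is existential if $\circ_j$ is $\vee$, and universal otherwise. Put $E_N=C_N$ and, in these two cases respectively,

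$$E_j=(c_j\ge\tfrac12\wedge C_j)\vee(c_j\le-\tfrac12\wedge E_{j+1}),\qquad E_j=(c_j\le\tfrac12\vee C_j)\wedge(c_j\ge-\tfrac12\vee E_{j+1}).$$

The prenex formula has this prefix and the quantifier-free part $E_1$, with one modification. For the atoms of $C_j$, assign the *pin* $-1$ to $c_1,\dots,c_{j-1}$, and the pin $1$ to $c_j$ and all later variables. For each variable $u$ with pin $u^*$, add to these atoms the term $u^*u-1$ if $u$ is existential, and $1-u^*u$ if $u$ is universal. The term vanishes at the pin, and makes the pin the best move for the player who chooses $u$.

Now perturb every atom by an affine form whose coefficients have absolute values summing to at most $\sigma$. The signs of the added coefficients are unchanged. We claim that the result is equivalent to the nested formula, with each variable that has a pin replaced by that pin.

We argue by downward induction on $j$, for arbitrary values of the variables preceding $c_j$. Suppose $\circ_j$ is $\vee$; the other case is dual. If $c_j\ge0$, the second disjunct of $E_j$ is false whatever the later moves. If $c_j\le0$, the first is false. For $c_j=1$ and $c_j=-1$, the formula $E_j$ reduces to $C_j$ and $E_{j+1}$ respectively. In $C_j$, monotonicity sends $c_j$ and all later variables to their pins. For $E_{j+1}$, the induction hypothesis gives a positive formula all of whose atoms decrease with $c_j$, so $c_j=-1$ is the best choice. This proves the claim.

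We have obtained a perturbation of $H_q$ whose vector of constants is $(I+P)b+e$, where $e$ and the absolute row sums of $P$ are bounded by $\sigma$. Take the tuning of Proposition 8 and multiply it by a small $\rho$. For $(y,z)\in[-\rho,\rho]^2$, all the ranges encountered then lie in $[-1,1]$, and the tuning is attained by some $b$ in the cube.

Substitute this $b$ into any quantifier-free equivalent. By Lemma 4, applied after rescaling, it has at least $2^{2^{q-1}}$ distinct atoms. Finally, replace $q$ by $q+1$, and divide all coefficients by a polynomial in $q$ to bring them into $[-\frac12,\frac12]$. ∎

## 4 Variants and Extensions

We first drop the chosen coefficients altogether. We then treat two restrictions under which noise does reduce the output.

### 4.1 Gaussian coefficients

We use two classical facts about a $k\times4k$ standard Gaussian matrix. Each fails with probability $e^{-\Omega(k)}$.

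- The origin is in the convex hull of the columns [21].
- Every vector $\mu$ in the kernel satisfies $\|\mu\|_2\le C_0\|\mu\|_1/\sqrt k$, for an absolute constant $C_0$ [11; 15, Ch. 6].

*Proof of Theorem 2.* Put $k=M^{57}$. Replace each atom of $H_q$, range atoms included, by the shape

$$\exists w\in\mathbb R^k\ \bigwedge_{r=1}^{40k}g_r\ge0 .$$

The free variables are $y,z$ and as many further variables as there are atoms in the new formula. Almost surely, the coefficient matrix of these further variables is invertible. Choosing their values thus lets us give arbitrary constants to all the $g_r$.

Consider one original atom, with linear part $f$. Then $0<\|f\|_2\le M$. Let $\xi_r$ be the coefficient vector of $g_r$ on the variables in scope of that atom in $H_q$. Keep the first $4k$ indices $r$ with $\xi_r\cdot f\ge\|f\|_2$. Each index qualifies with probability greater than $0.15$, so there are enough, except with probability $e^{-\Omega(k)}$.

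The $w$-coefficients of these atoms form an independent Gaussian matrix. As a function of that matrix alone, choose a kernel vector $\mu\ge0$ of minimal support with $\sum_r\mu_r=1$. Then

$$\sum_r\mu_r\xi_r=a\,f/\|f\|_2+\xi,\qquad a\ge1 .$$

Conditionally on $\mu$, the vector $\xi$ is a centered Gaussian of dimension at most $M$, with covariance at most $(C_0^2/k)I$. Except with probability $e^{-M/2}$, we have $\|\xi\|_2\le2C_0\sqrt{M/k}$. A positive multiple of $\sum_r\mu_r\xi_r$ is then within $2C_0M^2/\sqrt k\le\sigma$ of $f$ in $\|\cdot\|_1$. With probability at least $1-2^{-q}$ this holds for all the original atoms, and we obtain a perturbation of $H_q$.

The replacement formula always implies $\sum_r\mu_rg_r\ge0$. Conversely, by minimality, $\mu$ spans the linear dependencies among the columns in its support. So some $w$, affine in the other variables, makes all the $g_r$ in the support equal to $\sum_r\mu_rg_r$.

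Choose the constants on the supports to realize the tuning of Proposition 8. For $(y,z)$ in the square, all ranges encountered in the tuned scheme lie in a bounded region. Choose the other constants so large that their atoms hold at these witnesses $w$ throughout that region. Every range is then unchanged, as is the truth value of every atom on the values in range. The formula therefore defines the same $\epsilon_q$-parabolic polygon. Apply Lemma 4 and replace $q$ by $q+1$. ∎

### 4.2 Conjunctions

We now prove the upper bound of Theorem 3, with its own parameter $\sigma$. Counting faces directly would lose a square at each step. We instead count, at a small scale, pairs consisting of a boundary point and a normal vector. Their total volume is bounded by convexity, and a change of scale will undo the squaring.

Put $s=n+N+d$. Below, $\Gamma$ denotes a sufficiently large quantity of the form $(s/\sigma)^{O(n)}$.

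Write the conjunction as $b+Ax+\sum_ja_jv_j\ge0$, with $a_j\in\mathbb R^n$. Let $P_N=\mathbb R_{\ge0}^n$, and define

$$P_{j-1}=\begin{cases}P_j+[-a_j,a_j]&\text{if }Q_j=\exists,\\ (P_j-a_j)\cap(P_j+a_j)&\text{if }Q_j=\forall.\end{cases}$$

Each $P_j$ is a nonempty, upward closed convex polyhedron, independent of $a_j$. The subformula following $Q_jv_j$ holds exactly when $b+Ax+\sum_{i\le j}a_iv_i\in P_j$. This vector lies in the centered cube $B_j$ of radius $1+d+j$. Within $B_j$, the polyhedron $P_j$ is either empty or described by its facets that meet $B_j$. It suffices to count those.

For a proper face $F$ of $P_j$, let $N_F$ be the set of vectors $\nu\ge0$ with $\sum_i\nu_i=1$ whose minimum over $P_j$ is attained on all of $F$. Then $\dim F+\dim N_F=n-1$. Put

$$W_F=(F\cap B_j)\times N_F\subseteq\mathbb R^{2n}.$$

For $0<r\le1$, let $c(W,r)$ count the closed cells of the grid of side $r$ that meet $W$, and define

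$$\Psi_j(r)=r^{n-1}\sum_Fc(W_F,r).$$

**Lemma 9.** *For $0<r'\le r\le1$, we have $\Psi_j(r')\le\Gamma\bigl(1+\frac{r'}r\Psi_j(r)\bigr)$.*

*Proof.* Let $U$ be the Euclidean unit ball. Up to a factor $(2n)^{O(n)}$ in either direction, $\Psi_j(r)$ equals

$$S(r)=r^{-(n+1)}\sum_F\operatorname{vol}_{2n}(W_F+rU).$$

Each $W_F$ is convex, of dimension at most $n-1$. By Steiner's formula [17, Ch. 4], $S$ is therefore a polynomial with nonnegative coefficients, and $S(0)$ is $\sum_F\operatorname{vol}_{n-1}(W_F)$ times the volume of the unit ball of $\mathbb R^{n+1}$. In particular,

$$S(r')\le S(0)+\frac{r'}rS(r).$$

To bound $S(0)$, consider the sets $(F\cap B_j)-[0,1]\cdot N_F$ in $\mathbb R^n$. Their interiors are disjoint, because the point of $P_j$ nearest to an interior point lies in the relative interior of $F$. The two summands lie in orthogonal directions, and the affine hull of $N_F$ is at distance at least $n^{-1/2}$ from the origin. So each set has volume at least $n^{-3/2}\operatorname{vol}_{n-1}(W_F)$. All the sets lie in a cube of radius $s+2$. Hence $S(0)\le s^{O(n)}$. ∎

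**Lemma 10.** *For $0<r\le1$, we have $\mathbb E[\Psi_{j-1}(r)\mid P_j]\le\Gamma\,(1+\Psi_j(r))^2$.*

*Proof.* Write $a=a_j$. Note that $B_{j-1}+[-a,a]\subseteq B_j$. Write grid cells as $X\times Y$, with $X,Y\subseteq\mathbb R^n$.

Suppose $Q_j=\exists$. A proper face $F'$ of $P_{j-1}$ is $F+a$, $F-a$ or $F+[-a,a]$ for a proper face $F$ of $P_j$, with $N_{F'}\subseteq N_F$. The first two types contribute at most $2^{O(n)}\Psi_j(r)$.

For the third type, $N_{F'}\subseteq a^\perp$. So $W_{F'}$ is covered by the sets $(X+[-a,a])\times Y$, where $X\times Y$ meets $W_F$ and $Y\cap N_F$ meets $a^\perp$. Fix $\nu\in Y\cap N_F$. The last condition implies $|\nu\cdot a|\le nr$. Since some coordinate of $\nu$ is at least $1/n$, this has probability at most $2n^2r/\sigma$. Each covering set meets at most $2^{O(n)}/r$ cells. The expected contribution is thus at most $(2/\sigma)^{O(n)}\Psi_j(r)$.

Suppose $Q_j=\forall$. Take $u$ in the relative interior of a proper face $F'$. Let $F_1$ and $F_2$ be the smallest faces of $P_j$ containing $u+a$ and $u-a$. Then

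$$F'=(F_1-a)\cap(F_2+a),\qquad N_{F'}=\operatorname{conv}(N_{F_1}\cup N_{F_2}),$$

with the convention $N_{P_j}=\emptyset$. The faces for which $F_1$ or $F_2$ is $P_j$ contribute at most $2^{O(n)}\Psi_j(r)$.

For the others, $W_{F'}$ is covered by the sets

$$\bigl((X_1-a)\cap(X_2+a)\bigr)\times\operatorname{conv}(Y_1\cup Y_2),$$

where $X_i\times Y_i$ meets $W_{F_i}$. Such a set is nonempty only if $a$ falls in a fixed cube of side $r$, which has probability at most $(r/\sigma)^n$. It meets at most $2^{O(n)}/r$ cells. The expected contribution is therefore at most

$$r^{n-1}\,(r/\sigma)^n\,\frac{2^{O(n)}}r\,\Bigl(\sum_Fc(W_F,r)\Bigr)^2=\frac{2^{O(n)}}{\sigma^n}\,\Psi_j(r)^2. \qquad∎$$

*Proof of Theorem 3.* The orthant has $2^n$ faces, so $\Psi_N(1)\le\Gamma$. Put

$$\Lambda=N\Gamma(1+2\Gamma)^2/\gamma,\qquad r_j=\Lambda^{j-N}.$$

Suppose $\Psi_j(r_j)\le2\Gamma$. By Lemma 10 and Markov's inequality, $\Psi_{j-1}(r_j)\le\Lambda$ except with conditional probability $\gamma/N$. Lemma 9 then gives $\Psi_{j-1}(r_{j-1})\le2\Gamma$.

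With probability at least $1-\gamma$, this holds at every step. Each facet meeting $B_j$ contributes at least $r_j^{n-1}$ to $\Psi_j(r_j)$. There are thus at most $2\Gamma\Lambda^{nN}$ such facets, which is the stated bound. The assertion without noise was proved in §3.3. ∎

### 4.3 One free variable

The following simple bound explains why examples that place many points on a bounded interval are fragile. An equality counts here as two inequalities, perturbed separately.

**Proposition 11.** *Consider a formula with $n$ atom occurrences, built with $\wedge,\vee,\exists,\forall$. Suppose it has one free variable $x$, with coefficients in $[-1,1]$, and its constant terms are independent with densities at most $1/\sigma$. The subset of $[-1,1]$ that it defines has at most $2n/\sigma$ boundary points in expectation, whatever the number of quantifiers.*

*Proof.* The truth value is monotone in each constant. Suppose it varies on $[x-h,x+h]$. Then its value at $x$ with all constants lowered by $h$ differs from its value with all constants raised by $h$. Change the constants one at a time. Given the others, each change alters the value with probability at most $2h/\sigma$.

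Cover $[-1,1]$ by $1/h$ closed intervals of length $2h$. In expectation, the value varies on at most $2n/\sigma$ of them. For small $h$, each of the finitely many boundary points accounts for a different such interval. Fatou's lemma completes the proof. ∎

## 5 Comparison with Other Results

We compare the theorems with the worst-case bounds, then with earlier work on perturbed problems.

### 5.1 Complexity bounds

The procedures of Ferrante and Rackoff [8] and of Loos and Weispfenning [13] have doubly exponential upper bounds. Doubly exponential lower bounds are due to Weispfenning [20] for linear formulas and to Davenport and Heintz [6] for polynomial ones; Brown and Davenport [4] gave a simple linear example. These results concern exactly specified coefficients. Theorems 1 and 2 bound the output itself on perturbed and random inputs, so they apply to all these procedures and to that of [14].

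Projecting a conjunction yields only singly exponentially many facets; see [12] for a recent account. Conjunctions under alternating quantifiers with fixed ranges are the quantified linear programs studied by Subramani [19]. Section 3.3 shows that they are doubly exponential in the worst case, and Theorem 3 that noise brings them back to a single exponential.

Several ingredients are borrowed. The halving of a long iteration by a universal quantifier is the device used by Fischer and Rabin [9]. The relation $R$ is a version of the folding constructions of Ben-Tal and Nemirovski [3] and Yarotsky [22]. Lemma 6 is a form of iterative refinement, and the recursion on accuracy resembles the Solovay–Kitaev algorithm [7]. Lemma 10 is a discrete upper-bound version of the kinematic formulas of integral geometry [17].

### 5.2 Perturbed problems

Smoothed analysis is due to Spielman and Teng [18], and we use the bounded-density model of Beier and Vöcking [2]. The shadow bounds of [18, 5] concern planar projections of polyhedra with independently perturbed constraints. They do not give Theorem 3, since expanding the universal quantifiers produces exponentially many copies of the same constraints.

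Dense noise has been criticized for destroying sparsity [1]. Theorem 1 holds for every small perturbation, so it covers sparse and relative perturbations as well.

Ratschan [16] studied the stability of truth values of quantified constraints, and Gao, Avigad and Clarke [10] their decision up to a perturbation. We know of no earlier smoothed bound on the size of an exact quantifier-free equivalent under arbitrary alternation.

## 6 Conclusion and Future Work

The doubly exponential cost of linear quantifier elimination occurs on whole balls of coefficients, of inverse polynomial radius. For a suitable shape it occurs with high probability under Gaussian coefficients. The practical success of elimination algorithms therefore cannot be explained by generic coefficients alone. Generic coefficients do give a singly exponential bound for conjunctions over fixed ranges.

The lower bounds have limits. The shapes are specially designed, so Theorem 2 says nothing about the random generator used in [14]. The many facets are found in a very small region of the space of free variables, so the results do not concern approximate elimination.

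Two questions remain. First, Theorem 1 gives $2^{2^{\Omega(\sqrt N)}}$ atoms for $N$ quantifiers, and we do not know whether $2^{2^{\Omega(N)}}$ is possible with polynomially many atoms. Second, our construction uses polynomially many free variables, whereas one free variable gives polynomial expected size. The case of a fixed number of free variables, at least two, with arbitrary Boolean structure and all coefficients perturbed, is open.
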